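# Uniqueness of the Impartially Trimmed Covariance Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what is estimated when impartial trimming is applied to the rank-one operators $X\otimes X$. For every Gaussian scale mixture in a Hilbert space, and every trimming level, this non-convex problem has exactly one stationary point. It has the eigenspaces of the scatter operator, in the same order, and concentration steps converge to it from every starting value. All empirical stationary points are consistent and asymptotically normal, with no moment assumption. The nearest-neighbour algorithm originally proposed for the problem never converges to this operator, although it recovers the principal subspaces.

## 1 Introduction

Covariance operators are the basis of principal component analysis for functional data, and a few outlying curves are enough to ruin their usual estimator. As a building block of their robust fusion method, Aaron, Cholaquidis, Fraiman and Ghattas (2018) proposed a resistant alternative. Each centred observation $X_i$ is turned into the operator $W_i=X_i\otimes X_i$, and the average of the $W_i$ is replaced by their impartial trimmed mean (Gordaliza, 1991) in the Hilbert–Schmidt norm. They approximate this mean by a nearest-neighbour algorithm, which they describe as strongly consistent. We ask what this procedure estimates. Is there a single population value, and does it carry the principal components of $X$?

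The available theory does not answer this question. Convergence of impartial trimmed means to a single limit is proved under the assumption of uniqueness (Cuesta-Albertos et al., 1997; Cuesta-Albertos and Fraiman, 2006). The finite-dimensional central limit theorem of García-Escudero et al. (1999) also needs a non-degeneracy condition. The uniqueness theorems we know for such criteria concern symmetric laws and global optima (Butler et al., 1993; Tatsuoka and Tyler, 2000). The law of $X\otimes X$, however, lives on the cone of rank-one operators and has no centre of symmetry.

Preservation of eigenvectors is known for scatter functionals given by an explicit formula (Raymaekers and Rousseeuw, 2019) or by a convex problem (Kraus and Panaretos, 2012; Cardot and Godichon-Baggioni, 2017). A closely related trimming method for functional data, due to Oguamalam et al. (2023), uses a fixed-point iteration whose output may depend on its starting value.

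We prove uniqueness and non-degeneracy for all Gaussian scale mixtures, in finite or infinite dimension. Uniqueness holds among all stationary points, so the limit theorems apply to the output of a local search from any start. The main step is a universal bound on the derivative of the concentration map at its fixed points.

A planar example shows what is at stake. Let $\alpha$ be the trimming level.

- If $X$ is uniform on the unit circle, then $X\otimes X$ is uniform on a circle of matrices, and every arc of mass $1-\alpha$ is an optimal set to retain. There is a continuum of trimmed means, none of them a multiple of the identity.
- If $X$ is standard normal, our results show that the only trimmed mean is $\big(1+\frac{\alpha\log\alpha}{1-\alpha}\big)I$, obtained by retaining the disc $|x|^2\le-2\log\alpha$. Yet the nearest-neighbour algorithm produces a spurious leading eigenvector in a random direction, however large the sample.

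So symmetry alone does not decide the question. In Section 2 we study uniqueness, breakdown, consistency and asymptotic normality. Section 3 applies the same tools to other distance-based covariance operators and to the nearest-neighbour algorithm.

## 2 A general setup for the trimmed covariance operator

Let $\mathcal H$ be a real separable Hilbert space of dimension $d\in\{2,3,\dots,\infty\}$, with norm $|\cdot|$. Let $\mathcal S$ be the space of self-adjoint Hilbert–Schmidt operators on $\mathcal H$, with Hilbert–Schmidt norm $\|\cdot\|$. Fix $0<\alpha<1$ and put $\beta=1-\alpha$. We write $W(x)=x\otimes x$, and simply $W$ for $W(X)$. The law $P$ of $X$ is assumed throughout to satisfy the following hypothesis.

**H1.** $X=\xi G$, where $G$ is a centred Gaussian element with injective covariance operator $\Gamma$, and $\xi>0$ is a random variable independent of $G$.

No moment of $\xi$ is required. Injectivity is obtained by restricting to the closure of the range of $\Gamma$. H1 covers Gaussian and Student processes, and indeed every centred elliptical law of infinite rank with no atom at zero (Boente et al., 2014).

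For $A\in\mathcal S$ put
$$Q_A(x)=|x|^4-2\langle Ax,x\rangle=\|W(x)-A\|^2-\|A\|^2. \tag{1}$$
By the triangle inequality,
$$Q_A(x)\le c\quad\Longrightarrow\quad |x|^2\le\|A\|+\sqrt{c+\|A\|^2}. \tag{2}$$

Given $\xi$ and all but one of the coordinates of $X$ in an eigenbasis of $\Gamma$, the variable $Q_A(X)$ is a non-constant polynomial in a normal variable. It therefore has no atoms. Its support is an interval, because $P$ has full support. Hence there is a unique number $c(A)$ for which $S_A=\{Q_A\le c(A)\}$ has probability $\beta$. Define
$$V(A)=\mathbb E\big[\|W-A\|^2\mid X\in S_A\big],\qquad T(A)=\mathbb E[W\mid X\in S_A]. \tag{3}$$

For a given centre $A$, the best set to retain is $S_A$. So the impartial trimmed means of $W$ are the minimizers of $V$. The map $T$ is the analogue of the concentration step of Rousseeuw and Van Driessen (1999), and its fixed points are what we call stationary points. It satisfies
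$$V(T(A))\le\mathbb E\big[\|W-T(A)\|^2\mid X\in S_A\big]=V(A)-\|A-T(A)\|^2. \tag{4}$$

For an iid sample $X_1,\dots,X_n$ with empirical measure $P_n$, put $r=\lfloor\beta n\rfloor+1$. A *sample fixed point* is an operator that equals the average of the $r$ operators $W_i$ nearest to it, for some way of breaking ties.

| Table 1: Estimation by concentration steps |
|---|
| a) Choose any $A\in\mathcal S$, for instance $A=0$. |
| b) Retain the $r$ observations with the smallest values of $Q_A(X_i)$. |
| c) Replace $A$ by the average of the retained $W_i$. |
| d) Repeat b) and c) until $A$ does not change. |

There are finitely many possible averages. By the empirical version of (4), the procedure therefore stops at a sample fixed point, and every empirical impartial trimmed mean is such a point.

### 2.1 Uniqueness and global convergence

**Theorem 1.** *The map $T$ has exactly one fixed point $\Gamma_\alpha$, and the following hold.*

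*(a) $\Gamma_\alpha$ is the unique minimizer of $V$.*

*(b) For every $A_0\in\mathcal S$, the iterates $A_{k+1}=T(A_k)$ converge to $\Gamma_\alpha$, and $\|A_{k+1}-\Gamma_\alpha\|\le\frac45\|A_k-\Gamma_\alpha\|$ for all large $k$.*

*(c) If $(e_i)$ is an orthonormal basis with $\Gamma e_i=\lambda_ie_i$, then $\Gamma_\alpha e_i=a_ie_i$ with $a_i>0$. Moreover $a_i>a_j$ if and only if $\lambda_i>\lambda_j$.*

We will show that every fixed point attracts a neighbourhood of itself, and deduce uniqueness from the connectedness of $\mathcal S$. We first need three elementary lemmas.

**Lemma 1.** *Let $\mu_n\to P$ weakly and $A_n\to A$ weakly in $\mathcal S$. Suppose that $\mathbf 1\{Q_{A_n}<c_n\}\le\tau_n\le\mathbf 1\{Q_{A_n}\le c_n\}$ and $\int\tau_n\,d\mu_n\to\beta$. Then $c_n\to c(A)$, and $\int\tau_nW\,d\mu_n\to\beta T(A)$ in norm.*

*Proof.* By Skorokhod's representation, take $Z_n\sim\mu_n$ and $Z\sim P$ with $Z_n\to Z$ a.s. Then $Q_{A_n}(Z_n)\to Q_A(Z)$ a.s. The limit has no atoms and a unique $\beta$-quantile. Hence $c_n\to c(A)$ and $\tau_n(Z_n)\to\mathbf 1_{S_A}(Z)$ a.s. By (2), dominated convergence applies. ∎

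In particular $c(\cdot)$ and $T$ are continuous, and the same argument shows that $V$ is norm continuous.

**Lemma 2.** *If $A\ne B$ and $P(Q_A\le c)>0$, then $\{Q_A\le c\}$ and $\{Q_B\le c\}$ differ by a set of positive probability.*

*Proof.* The non-empty open set $\{Q_A<c\}$ contains a point $x$ with $\langle(A-B)x,x\rangle\ne0$. Along the ray $tx$, $t\ge1$, the difference $Q_A-Q_B$ has a constant non-zero sign. The smaller of the two functions starts below $c$ and tends to infinity. Just before it first reaches $c$, it is below $c$ while the other is above $c$. This is an open condition, and $P$ has full support. ∎

Given an orthonormal eigenbasis $(e_i)$ of $\Gamma$, with eigenvalues $\lambda_i$, write $Y_i=\langle X,e_i\rangle^2$ and $s=|X|^2=\sum_iY_i$. Let $\pi$ exchange the coordinates $i\ne j$. Changing variables conditionally on $\xi$ gives, for bounded $\psi$,
$$\mathbb E\psi(X)=\mathbb E\big[(\psi(X)+\kappa\,\psi(\pi X))\mathbf 1\{Y_i>Y_j\}\big],\qquad \kappa=e^{-(Y_i-Y_j)(\lambda_j^{-1}-\lambda_i^{-1})/2\xi^2}. \tag{5}$$
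If $A$ is diagonal in this basis, with entries $a_k$, then
$$Q_A(\pi X)-Q_A(X)=2(a_i-a_j)(Y_i-Y_j). \tag{6}$$
The next lemma uses an exchange argument that is standard for sign covariance matrices. For $A=0$, compare Proposition 1 of Raymaekers and Rousseeuw (2019).

**Lemma 3.** *If $Ae_k=a_ke_k$ for all $k$, then $T(A)e_k=a_k'e_k$ with $a_k'>0$. If $\lambda_i\ge\lambda_j$ and $a_i\ge a_j$, then $a_i'\ge a_j'$, with strict inequality when either hypothesis is strict.*

*Proof.* Both $P$ and $S=S_A$ are invariant under a change of sign of one coordinate. So $T(A)$ is diagonal, with entries $\mathbb E[Y_k\mid S]>0$. By (5),
$$\beta(a_i'-a_j')=\mathbb E\big[(Y_i-Y_j)_+\big(\mathbf 1_S(X)-\kappa\mathbf 1_S(\pi X)\big)\big].$$
On $\{Y_i>Y_j\}$ we have $\kappa\le1$, and $\mathbf 1_S(\pi X)\le\mathbf 1_S(X)$ by (6). This gives $a_i'\ge a_j'$.

If $\lambda_i>\lambda_j$, then $\kappa<1$ on that event, and (5) gives $\mathbb P(X\in S,\,Y_i>Y_j)\ge\beta/2$. If $a_i>a_j$, then Lemma 2 with $B=\pi A\pi$, together with (5), shows that $\mathbf 1_S(\pi X)<\mathbf 1_S(X)$ with positive probability on that event. In both cases the expectation is positive. ∎

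We now turn to the fixed points. The following proof adapts the regression idea used for self-consistent points by Tarpey et al. (1995).

**Lemma 4.** *If $T(A)=A$, then every eigenvector of $A$ is an eigenvector of $\Gamma$.*

*Proof.* Let $v$ be a unit eigenvector of $A$ and let $S=S_A$. For $h\perp v$,
$$\mathbb E[\langle X,h\rangle\langle X,v\rangle\mathbf 1_S]=\beta\langle Av,h\rangle=0.$$
Let $L$ be the projection in $L^2$ of $\langle G,v\rangle$ onto the closure of $\{\langle G,h\rangle:h\perp v\}$. Since $d\ge2$, we have $\mathbb P(|G|\le\varepsilon)\le C\varepsilon^2$. As $S$ is bounded, it follows that $\mathbb E[\xi^2\mathbf 1_S]<\infty$. The Cauchy–Schwarz inequality then lets us pass to the limit in $h$, which gives
$$\mathbb E[\xi L\,\langle X,v\rangle\mathbf 1_S]=0.$$

Condition on $\xi$ and $G-\langle G,v\rangle v$. Then $\langle X,v\rangle$ is normal, possibly degenerate, with mean $\xi L$. The corresponding section of $S$ is symmetric about zero, because $v$ is an eigenvector of $A$.

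For a normal variable $N$ with mean $\mu\ne0$, and a bounded symmetric set $B$ with $\mathbb P(N\in B)>0$, we have $\mu\,\mathbb E[N\mathbf 1_B(N)]>0$. The centred Gaussian variable $L$ is either a.s. zero or a.s. non-zero, so it must be zero. Thus $\langle\Gamma v,h\rangle=0$ for all $h\perp v$. ∎

Call $A$ *admissible* if it is diagonal in some orthonormal eigenbasis of $\Gamma$, with entries $a_i\ge0$, and if $c(A)>0$ and $c(A)\ge3\max_ia_i^2$. The zero operator is admissible.

For diagonal $A$ we will use sections in one coordinate. Fix $i$, and condition on $\xi$ and all the other coordinates. As a function of $y=Y_i$,
$$Q_A=(y+w)^2-2a_iy-2b,\qquad w=\sum_{j\ne i}Y_j,\quad b=\sum_{j\ne i}a_jY_j. \tag{7}$$
The conditional density of $Y_i$ is $f(y)\propto y^{-1/2}e^{-y/2\xi^2\lambda_i}$. Let $F$ be its distribution function. Since $y^{1/2}f(y)$ decreases,
$$uf(u)\le\tfrac12F(u),\qquad \int_0^uyf(y)\,dy\le\tfrac13uF(u). \tag{8}$$
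The second inequality follows from the first by integration by parts.

**Lemma 5.** *Every fixed point of $T$ is admissible.*

*Proof.* By Lemma 4 and the spectral theorem, a fixed point $A$ shares an eigenbasis with $\Gamma$. Its entries are $a_j=\mathbb E[Y_j\mid S_A]>0$. Let $a=a_i$ be the largest one, and let $c=c(A)$. On $S_A$ we have $s^2-2as\le c$, so
$$s\le\ell:=a+\sqrt{a^2+c}.$$

By (7), a non-empty section of $S_A$ is the intersection of $[0,\infty)$ with an interval of midpoint $a-w$, and $w>0$ a.s. If this interval lies in $[0,\infty)$, the conditional mean of $Y_i$ on it is at most $a-w$, because $f$ decreases. Otherwise the section is $[0,u]$ with $u\le\ell$, and the conditional mean is at most $\ell/3$ by (8).

These conditional means average to $a$. Therefore $\ell\ge3a$, that is, $c\ge3a^2$. ∎

To differentiate $T$, put $U(x)=(2W(x),1)\in\mathcal S\times\mathbb R$ and $\Psi(B,t)=\mathbb E[U\mathbf 1\{Q_B\le t\}]$. For $h=(\Delta,\eta)$, the condition $Q_{A+\Delta}\le c+\eta$ reads $Q_A\le c+\langle h,U\rangle$.

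**Lemma 6.** *Let $A$ be admissible and $c=c(A)$. Then $Q_A(X)$ has a bounded density near $c$, and there is a finite non-zero measure $\sigma$ on $\{Q_A=c\}$ with the following properties.*

*(a) If $\psi$ is continuous and bounded on bounded sets, then $t\mapsto\mathbb E[\psi(X)\mathbf 1\{Q_A\le t\}]$ has derivative $\int\psi\,d\sigma$ at $c$.*

*(b) $\Psi$ is Fréchet differentiable at $(A,c)$, with derivative $Jh=\int U\langle h,U\rangle\,d\sigma$.*

*(c) The maps $c(\cdot)$ and $T$ are Fréchet differentiable at $A$. With $M=\sigma(\mathcal H)^{-1}\int W\,d\sigma$,*
$$c'(A)\Delta=-2\langle M,\Delta\rangle,\qquad T'(A)\Delta=\frac2\beta\int(W-M)\langle W-M,\Delta\rangle\,d\sigma. \tag{9}$$

*Proof.* Write the first two coordinates of $X$ as $\sqrt\rho\,(\cos\phi,\sin\phi)$. Condition on $\xi$, $\phi$ and the other coordinates. Then $\rho$ is exponential, with density $p(\rho)\le\min(C\xi^{-2},\rho^{-1})$, and
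$$Q_A=q(\rho)=(\rho+\bar w)^2-2\bar a\rho-2\bar b,$$
where $\bar w=\sum_{j>2}Y_j$, $\bar b\ge0$ and $0\le\bar a\le\sqrt{c/3}$. Wherever $q\ge c/2$ we have $\rho+\bar w\ge\sqrt{c/2}$, and hence
$$q'\ge2\sqrt{c/2}-2\sqrt{c/3}>0.$$

So, for $t>c/2$, the equation $q=t$ has exactly one positive root $\rho_t$ if $q(0)<t$, and none otherwise. In the first case let $x_t$ be the corresponding point of $\mathcal H$ and $k_t=p(\rho_t)/q'(\rho_t)$. In the second case put $x_t=0$ and $k_t=0$. For bounded measurable $\psi$ and $c/2<t_1<t_2$, a change of variable gives
$$\mathbb E[\psi(X)\mathbf 1\{t_1<Q_A\le t_2\}]=\int_{t_1}^{t_2}\mathbb E[\psi(x_t)k_t]\,dt. \tag{10}$$

One of $\rho_t$ and $\bar w$ is at least $\sqrt c/3$. Therefore
$$k_t\le C'(1+\bar w/\xi^2)\le C'(1+|G|^2),$$
which is integrable. This bounds the density of $Q_A(X)$.

Next, $q(0)\ne c$ a.s.: it is zero if $d=2$, and has no atoms otherwise. Hence $(x_t,k_t)$ is a.s. continuous at $t=c$. Define $\int\psi\,d\sigma=\mathbb E[\psi(x_c)k_c]$. This measure is non-zero, since $q(0)\le\bar w^2<c$ with positive probability. Dominated convergence in (10) gives (a).

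For (b), let $\varepsilon_n\downarrow0$ and $\|h_n\|=1$. Passing to a subsequence, assume that $h_n\to h$ weakly. By (2), $\|U\|$ is bounded by a constant $K$ on all the sets involved. For large $n$, (10) shows that $\varepsilon_n^{-1}[\Psi((A,c)+\varepsilon_nh_n)-\Psi(A,c)]$ equals
$$\int_{-K}^K\mathbb E\Big[U(x_t)\big(\mathbf 1\{z\le\langle h_n,U(x_t)\rangle\}-\mathbf 1\{z\le0\}\big)k_t\Big]_{t=c+\varepsilon_nz}dz.$$
By dominated convergence, both this expression and $Jh_n$ tend in norm to $Jh$. This proves (b).

For (c), apply (b) to the identity $\Psi(B,c(B))=\beta(2T(B),1)$, with $B=A+\Delta$ and $\eta=c(B)-c\to0$. The second coordinate gives $\eta=-2\langle M,\Delta\rangle+o(\|\Delta\|)$. Substituting this in the first coordinate gives (9). ∎

The following estimate is the main step.

**Lemma 7.** *At every fixed point $A$, the operator $T'(A)$ on $\mathcal S$ is self-adjoint and non-negative, with norm at most $0.79$.*

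*Proof.* The first two properties are clear from (9). Work in a common eigenbasis of $A$ and $\Gamma$, and write $S=S_A$ and $c=c(A)$. We first show that, for every $i$,
$$\int sY_i\,d\sigma\le1.58\,\frac\beta4. \tag{11}$$

As in Lemma 6, for $t>c/2$ the section of $\{Q_A\le t\}$ in (7) is empty or an interval $[0,u(t)]$. Put $u(t)=0$ when it is empty. The function $u$ is Lipschitz with a non-random constant, and $u'=1/(2(u+w-a_i))$ where $u>0$. We have
$$\mathbb E[sY_i\mathbf 1\{Q_A\le t\}]=\mathbb E\int_0^{u(t)}(y+w)\,yf(y)\,dy.$$
The integrand is bounded, by (2) and (8), and it vanishes at $y=0$. So we may differentiate under the expectation. Write $u=u(c)$, and put $g=(u+w)/(u+w-a_i)$ on $\{u>0\}$ and $g=0$ elsewhere. Then (8) gives
$$\int sY_i\,d\sigma=\tfrac12\mathbb E[g\,uf(u)]\le\tfrac14\mathbb E[gF(u)]=\tfrac\beta4\,\mathbb E[g\mid S].$$

Put $z=a_i/\sqrt c$ and $\nu=u/\sqrt{3c}$. By Lemma 5, $0<z\le1/\sqrt3$ and $u\le\ell\le\sqrt{3c}$, so $0\le\nu\le1$. The fixed-point equation and (8) give $\mathbb E[u\mid S]\ge3\,\mathbb E[Y_i\mid S]=3a_i$. Thus
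$$\sqrt3\,z\le\mathbb E[\nu\mid S]\le1.$$

On $\{u>0\}$ we have $(u+w)^2=c+2a_iu+2b\ge c(1+2\sqrt3z\nu)$. Hence
$$g\le\Big(1-\frac z{\sqrt{1+2\sqrt3z\nu}}\Big)^{-1}\le\frac{1-\nu}{1-z}+\frac32\nu.$$
The last inequality holds because the middle expression is convex in $\nu$, equals $1/(1-z)$ at $\nu=0$, and is at most $3/2$ at $\nu=1$. For the value at $\nu=1$, note that $9z^2\le1+2\sqrt3z$ on $[0,1/\sqrt3]$.

The final bound is affine in $\nu$. So $\mathbb E[g\mid S]$ is at most the larger of its values at $\nu=1$ and $\nu=\sqrt3z$. The first value is $3/2$. By the arithmetic–geometric mean inequality, the second is
$$\frac{5\sqrt3}2-\frac{\sqrt3-1}{1-z}-\frac{3\sqrt3}2(1-z)\le\frac{5\sqrt3}2-\sqrt{18-6\sqrt3}<1.58.$$
This proves (11).

By Lemma 6(a), $\sigma$ is invariant under a change of sign of any coordinate. For $\Delta\in\mathcal S$ with finitely many non-zero entries, this gives
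$$\int\langle\Delta,W\rangle^2d\sigma=\int\Big(\sum_i\Delta_{ii}Y_i\Big)^2d\sigma+\sum_{i\ne j}\Delta_{ij}^2\int2Y_iY_j\,d\sigma.$$
Now $(\sum_i\Delta_{ii}Y_i)^2\le s\sum_i\Delta_{ii}^2Y_i$ and $2Y_iY_j\le s(Y_i+Y_j)/2$. By (9) and (11),
$$\langle T'(A)\Delta,\Delta\rangle\le\frac2\beta\int\langle\Delta,W\rangle^2d\sigma\le0.79\,\|\Delta\|^2.$$
Such operators $\Delta$ are dense in $\mathcal S$. ∎

*Proof of Theorem 1.* By Lemma 7, every fixed point $A$ is the centre of an open ball on which $\|T(B)-A\|\le\frac45\|B-A\|$.

Choose $K$ with $\mathbb P(|X|^2>K)\le\beta/2$. Then $V(B)\ge\frac12(\|B\|-K)_+^2$ for all $B$. By (4), every orbit $(A_k)$ is therefore bounded and satisfies $\|A_{k+1}-A_k\|\to0$.

Let $A_{k_j}\to A$ weakly. By Lemma 1, $A_{k_j+1}\to T(A)$ in norm, and so $A_{k_j}\to T(A)$ in norm. Thus $A=T(A)$. The orbit enters the ball around $A$ and converges to $A$.

The basins of attraction of the fixed points thus partition $\mathcal S$. They are open, since $T$ is continuous. As $\mathcal S$ is connected, there is exactly one fixed point $\Gamma_\alpha$, and (b) follows.

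By (4) and the continuity of $V$, we have $V(B)\ge V(\Gamma_\alpha)+\|B-T(B)\|^2$ for every $B$. This gives (a).

Finally, take $A_0=0$. By Lemma 3, all the iterates are diagonal in $(e_i)$, and their entries satisfy $a_i\ge a_j$ whenever $\lambda_i\ge\lambda_j$. The same holds for $\Gamma_\alpha$. Applying Lemma 3 to $\Gamma_\alpha=T(\Gamma_\alpha)$ gives the strict inequalities in (c). ∎

### 2.2 Breakdown point and consistency

The following bound holds for arbitrary data.

**Proposition 1.** *Suppose that $|X_i|^2\le K$ for all but $p$ observations, where $p\le n-r$ and $p<r/2$. Then every sample fixed point $A$ satisfies $\|A\|\le2K/(1-\sqrt{2p/r})$.*

*Proof.* Since $A\ge0$, we have $Q_A(x)\le|x|^4$. So all the retained observations satisfy $Q_A(X_i)\le K^2$. Averaging this inequality shows that the mean of $|X_i|^4$ over them is at most $K^2+2\|A\|^2$. Also, $\|A\|$ is at most the mean of $|X_i|^2$ over them. By the Cauchy–Schwarz inequality,
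$$\|A\|\le K+\sqrt{p/r}\,\big(K+\sqrt2\,\|A\|\big).\qquad∎$$

Thus the procedure in Table 1 has an asymptotic explosion breakdown point of at least $\min\{\alpha,(1-\alpha)/2\}$, whatever its starting value.

**Theorem 2.** *Almost surely, the largest distance between $\Gamma_\alpha$ and a sample fixed point tends to zero.*

*Proof.* Choose $K$ with $\mathbb P(|X|^2>K)<\min(\alpha,\beta/4)$. Almost surely, $P_n\to P$ weakly and, by Proposition 1, the sample fixed points are eventually uniformly bounded.

Any sequence of them, with $n\to\infty$, has a subsequence converging weakly to some $A$. By Lemma 1 and the fixed-point property, this subsequence converges in norm to $T(A)$. Hence $A=T(A)=\Gamma_\alpha$. ∎

### 2.3 Asymptotic normality

In this subsection $Q$, $c$, $S$, $\sigma$, $J$ and $M$ refer to $A=\Gamma_\alpha$, and $D=T'(\Gamma_\alpha)$. By Lemma 7, $I-D$ has an inverse of norm less than $5$.

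**Theorem 3.** *For any measurable choice $\hat\Gamma_n$ of sample fixed points,*
$$\sqrt n\,(\hat\Gamma_n-\Gamma_\alpha)=\frac1\beta(I-D)^{-1}\sqrt n\,(P_n-P)\big[(W-M)\mathbf 1_S\big]+o_P(1).$$
*Consequently $\sqrt n\,(\hat\Gamma_n-\Gamma_\alpha)$ converges in law in $\mathcal S$ to a centred Gaussian element, whose law does not depend on the choice.*

The proof uses a quadratic expansion in the manner of Pollard (1982), and the following consequence of symmetrization and contraction.

**Theorem (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12).** *Let $Z$ be a bounded measurable map into a separable Hilbert space. Let $\varphi(x,z)$ be measurable and $1$-Lipschitz in $z\in\mathbb R$, with $\varphi(x,0)=0$. Then*
$$\mathbb E\sup_{\|h\|\le\delta}\big|(P_n-P)\varphi(\cdot,\langle h,Z\rangle)\big|\le4\delta\,\big(\mathbb E\|Z(X)\|^2/n\big)^{1/2}.$$

*Proof of Theorem 3.* For $h\in\mathcal S\times\mathbb R$ put
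$$m_h=(c-Q+\langle h,U\rangle)_+-(c-Q)_+-\langle h,U\rangle\mathbf 1_S.$$
This function is convex in $h$. By Lemma 6(b),
$$Pm_h=\int_0^1\big\langle\Psi((\Gamma_\alpha,c)+th)-\Psi(\Gamma_\alpha,c),\,h\big\rangle\,dt=\tfrac12\langle Jh,h\rangle+o(\|h\|^2).$$

Let $\|h\|\le\delta\le1$. By (2), $m_h$ vanishes outside $N_\delta=\{\|U\|\le K,\ |Q-c|\le K\delta\}$ for a constant $K$. By Lemma 6, $P(N_\delta)\le C\delta$. The quoted theorem, with $Z=U\mathbf 1_{N_\delta}$, gives
$$\mathbb E\sup_{\|h\|\le\delta}|(P_n-P)m_h|\le C'\delta^{3/2}n^{-1/2}.$$
Summing over dyadic values of $\delta$, we get
$$\sup_{n^{-1/2}\le\delta\le1}\ \delta^{-2}\sup_{\|h\|\le\delta}|(P_n-P)m_h|=O_P(n^{-1/4}).$$

Let $\hat c$ be the $r$-th smallest value of $Q_{\hat\Gamma_n}(X_i)$. Put $\hat h=(\Delta,\eta)=(\hat\Gamma_n-\Gamma_\alpha,\hat c-c)$ and $\delta_n=\|\hat h\|+n^{-1/2}$. By Theorem 2 and Lemma 1, $\delta_n\to0$ a.s. Therefore
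$$\varepsilon_n:=\delta_n^{-2}\sup_{\|h\|\le2\delta_n}\big|P_nm_h-\tfrac12\langle Jh,h\rangle\big|=o_P(1).$$

The fixed-point property shows that $v_n=\frac rn(2\hat\Gamma_n,1)-P_n(U\mathbf 1_S)$ is a subgradient of $h\mapsto P_nm_h$ at $\hat h$. Apply the subgradient inequality to all increments of length $t\delta_n$, where $0<t\le1$. This gives
$$\|v_n-J\hat h\|\le\big(\tfrac12t\|J\|+2\varepsilon_n/t\big)\delta_n.$$
Since $t$ is arbitrary, $v_n-J\hat h=o_P(\delta_n)$. As $r/n=\beta+O(1/n)$ and $P(U\mathbf 1_S)=\beta(2\Gamma_\alpha,1)$, we obtain
$$(2\beta\Delta,0)-J\hat h=(P_n-P)(U\mathbf 1_S)+o_P(\delta_n). \tag{12}$$

Take half the first coordinate of (12) and subtract $M$ times the second. By (9),
$$\beta(I-D)\Delta=(P_n-P)[(W-M)\mathbf 1_S]+o_P(\delta_n).$$
Hence $\Delta=O_P(n^{-1/2})+o_P(\delta_n)$. The second coordinate of (12) gives the same bound for $\eta$, since $\sigma\ne0$. Thus $\delta_n=O_P(n^{-1/2})$, which proves the expansion. The function $(W-M)\mathbf 1_S$ is bounded, so the central limit theorem in Hilbert space completes the proof. ∎

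## 3 Some applications

From now on the eigenbasis is ordered so that $\lambda_1\ge\lambda_2\ge\cdots$. We first prove a comparison inequality, and then use it to analyse the algorithm of Aaron et al. (2018).

### 3.1 Other distance-based covariance operators

Let $A\in\mathcal S$ be non-negative, with singular values $a_1\ge a_2\ge\cdots$, and put $A^\downarrow=\sum_ia_i\,e_i\otimes e_i$. Call $A$ *aligned* if $A=\sum_ia_i\,e_i'\otimes e_i'$ for some orthonormal basis with $\Gamma e_i'=\lambda_ie_i'$.

The inequality of Hoffman and Wielandt (1953) gives $\|\Gamma-A^\downarrow\|\le\|\Gamma-A\|$. The same comparison holds in stochastic order when $\Gamma$ is replaced by $W$.

**Theorem 4.** *For every non-negative $A\in\mathcal S$ and every $t>0$,*
$$\mathbb P(\|W-A\|\le t)\le\mathbb P(\|W-A^\downarrow\|\le t).$$
*If the right-hand side is positive, equality holds if and only if $A$ is aligned.*

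*Proof.* Equality for aligned $A$ is clear. For the rest, conditioning on $\xi$ reduces the problem to Gaussian $X$. Put $c=t^2-\|A\|^2$, $S=\{Q_A\le c\}$ and $\Phi(B)=P(Q_B\le c)$. We claim that $A$ is aligned if $\Phi(A)>0$ and $\Phi(OAO^*)\le\Phi(A)$ for every orthogonal $O$.

Let $N=\mathbb E[W\mathbf 1_S]$. Take for $O$ a rotation of the plane spanned by $e_i$ and $e_j$, and transfer the rotation to the Gaussian density of these two coordinates. As $S$ is bounded, we may differentiate at angle zero. This gives
$$(\lambda_i^{-1}-\lambda_j^{-1})\langle Ne_i,e_j\rangle=0.$$
So $N$ commutes with the projection $\Pi$ onto any eigenspace of $\Gamma$.

Put $R=I-2\Pi$, $B=RAR$ and $S'=\{Q_B\le c\}=RS$. Since $RX$ has the law of $X$, we have $\mathbb E[W\mathbf 1_{S'}]=RNR=N$. Hence
$$\mathbb E\big[(Q_B-Q_A)(\mathbf 1_S-\mathbf 1_{S'})\big]=2\langle A-B,\,N-N\rangle=0.$$
The integrand is positive on $S\triangle S'$ and zero elsewhere, so Lemma 2 forces $A=B$. Thus $A$ commutes with every $\Pi$, and it shares an eigenbasis with $\Gamma$.

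Suppose that, in this basis, $\lambda_i>\lambda_j$ while the $i$-th entry of $A$ is smaller than the $j$-th. By (5), (6) and Lemma 2,
$$\Phi(\pi A\pi)-\Phi(A)=\mathbb E\big[(1-\kappa)(\mathbf 1_{\pi S}-\mathbf 1_S)\mathbf 1\{Y_i>Y_j\}\big]>0.$$
This contradicts maximality. Sorting the entries within each eigenspace of $\Gamma$ proves the claim.

If $d<\infty$, the orthogonal group is compact, so the claim proves the inequality. If $d=\infty$, let $\Pi_k$ project onto the span of $e_1,\dots,e_k$, and apply the inequality to $\Pi_kX$ and $A_k=\Pi_kA\Pi_k$. We have $A_k\to A$. The singular values of $A_k$ converge to those of $A$ and are dominated by them, so $A_k^\downarrow\to A^\downarrow$. The limiting distances have no atoms, and the inequality passes to the limit.

Finally, suppose that equality holds with a positive value. Since $(OAO^*)^\downarrow=A^\downarrow$, the claim applies to $A$. ∎

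**Corollary 1.** *Let $\rho$ be continuous and strictly increasing, and suppose that $\rho(\|W-A\|)-\rho(\|W\|)$ is integrable for all $A\in\mathcal S$. Then every minimizer of its expectation is non-negative and aligned.*

*Proof.* If $A$ is not non-negative, its positive part is strictly closer to $W$. If $A$ is non-negative but not aligned, Theorem 4 shows that $A^\downarrow$ is strictly better. Here we use the identity $\mathbb E[Z_1-Z_2]=\int[\mathbb P(Z_2\le t)-\mathbb P(Z_1\le t)]\,dt$, valid when $Z_1-Z_2$ is integrable. ∎

**Remark 1.** Neither convexity nor uniqueness is needed in Corollary 1. For $\rho(t)=t$, it shows that under H1 the median covariation operator never reverses the order of the eigenfunctions. Preservation of this order was conjectured by Kraus and Panaretos (2012); see Cardot and Godichon-Baggioni (2017, Section 2.1).

### 3.2 The nearest-neighbour algorithm

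The algorithm of Aaron et al. (2018) computes the distance from each $W_i$ to its $r$-th nearest neighbour among $W_1,\dots,W_n$. It selects the index $\gamma$ for which this distance is smallest, and returns the average $\tilde\Gamma_n$ of the $r$ nearest neighbours of $W_\gamma$. We break ties by index. The algorithm thus performs one concentration step from a centre of rank one, whereas $\Gamma_\alpha$ has full rank.

**Theorem 5.** *Almost surely, the sequence $(\tilde\Gamma_n)$ is relatively compact, and each of its limit points is $T(x\otimes x)$ for some $x\ne0$ with $\Gamma x=\lambda_1x$. Moreover:*

*(a) $\liminf_n\|\tilde\Gamma_n-\Gamma_\alpha\|>0$ a.s.*

*(b) If $\lambda_k>\lambda_{k+1}$, the projection onto the $k$ leading eigenvectors of $\tilde\Gamma_n$ converges a.s. to the projection onto the span of $e_1,\dots,e_k$.*

*(c) If $\lambda_1=\lambda_2$, then $\tilde\Gamma_n$ does not converge in probability to any fixed operator.*

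*Proof.* Let $R(y)=c(y\otimes y)+|y|^4$, which is the $\beta$-quantile of $\|W-y\otimes y\|^2$. Let $R_n(y)$ be the $r$-th smallest value of $\|W_i-y\otimes y\|^2$. Work on the event that $P_n\to P$ weakly.

Every $y\in\mathcal H$ is a limit of points $y_n\in\{X_1,\dots,X_n\}$, and $R_n(y_n)\to R(y)$ by Lemma 1. Hence $\limsup_nR_n(X_\gamma)\le\inf R$. A ball of bounded radius around $W_\gamma$ therefore contains $r$ of the $W_i$. For a suitable fixed $K$ and all large $n$, one of these has norm at most $K$. So $X_\gamma$ is bounded.

Suppose that $X_\gamma\to x$ weakly along a subsequence. Then $W_\gamma\to x\otimes x$ weakly, and Lemma 1 gives $\tilde\Gamma_n\to T(x\otimes x)$ in norm. By Lemma 1 and weak lower semicontinuity of the norm, $R(x)\le\liminf R_n(X_\gamma)$. Thus $x$ minimizes $R$.

Lemma 6(c), applied at $A=0$, gives $R(\sqrt t\,e)=R(0)-2t\langle Me,e\rangle+o(t)$, where $M$ is non-negative and non-zero. So $x\ne0$. Since $R(x)\le R(|x|e_1)$, equality holds in Theorem 4 for $A=x\otimes x$ at radius $\sqrt{R(x)}$. Therefore $\Gamma x=\lambda_1x$.

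Choose the eigenbasis with $e_1=x/|x|$, and put $B=x\otimes x$. By Lemma 3, $T(B)$ is diagonal, with entries $a_1'>a_2'\ge a_3'\ge\cdots$, and $a_k'>a_{k+1}'$ whenever $\lambda_k>\lambda_{k+1}$. Continuity of spectral projections gives (b).

For (c), note that the law of $\tilde\Gamma_n$ is invariant under conjugation by every orthogonal operator commuting with $\Gamma$. A fixed limit in probability would be invariant too. It would also be of the form $T(B)$, which contradicts $a_1'>a_2'$.

For (a), it suffices to show that $T(B)\ne\Gamma_\alpha$. Write $A=\Gamma_\alpha$, with entries $a_i>0$, and suppose that $T(B)=A$. Then
$$\mathbb E\big[(Q_A-c(A)-Q_B+c(B))(\mathbf 1_{S_B}-\mathbf 1_{S_A})\big]=2\beta\langle B-A,\,T(B)-T(A)\rangle=0.$$
The integrand is positive on $S_A\triangle S_B$, so these two sets agree almost surely.

Since $c(A)>0$, the function $Q_A-c(A)$ has exactly one zero on each ray from the origin, and it changes sign there. By full support, $Q_B=c(B)$ at all these zeros. Taking the rays in the plane of $e_1$ and $e_2$, we find infinitely many pairs $(s,y)$, the squared norm and squared first coordinate, such that
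$$s^2-2a_2s-2(a_1-a_2)y=c(A),\qquad s^2-2|x|^2y=c(B).$$
The second equation determines $y$ from $s$. Eliminating $y$ gives a polynomial in $s$ with infinitely many roots and linear coefficient $-2a_2\ne0$. This is a contradiction. ∎

## 4 Concluding remarks

Under H1, impartial trimming of $X\otimes X$ defines a single operator $\Gamma_\alpha$, which has the principal components of $X$ in their correct order.

- No global optimization is needed. Sample fixed points need not be unique, but they all have the same first-order expansion.
- Each step in Table 1 is linear in $n$, whereas the nearest-neighbour algorithm computes all pairwise distances. Table 1 can therefore replace that algorithm on each subsample of a robust fusion scheme. We have not bounded the number of steps it takes on a finite sample.
- The eigenvalues of $\Gamma_\alpha$ are in general different from those of $\Gamma$, as the planar example shows.
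- The centre was assumed known. If it is not, the differences $X_{2i}-X_{2i-1}$ satisfy H1 with the same $\Gamma$, and the results apply to them.
- The uniform law on the circle shows that H1 cannot be replaced by ellipticity alone in finite dimension. We do not claim that the constant $0.79$ is optimal.
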